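# Implementability, Revenue Equivalence and Arbitrary Budget Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dominant-strategy mechanisms for players who may misreport both their valuations and their hard budgets. Payments must be nonnegative, individually rational and budget feasible. For finitely many outcomes, Mu'alem (2014) gave one necessary condition and a different sufficient condition for implementability. We give an exact condition, valid for arbitrary valuation and budget spaces: one explicit graph on the outcomes has no negative cycle.

For infinitely many outcomes we prove a dichotomy over budget spaces. If the budget space has no gap between zero and a non-maximal budget, then shortest finite walks decide implementability. For every other budget space, implementability is not a Borel property, even with countably many outcomes and valuations.

We then characterize revenue equivalence without any genericity assumption. We also show that two payment functions for the same social choice function differ by at most the supremum of the gap lengths of the budget space, and that this bound is sharp. In particular, if budgets range over an interval starting at zero, payments are unique on every valuation space.

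## 1 Introduction

A bidder with a hard budget can imitate another bidder only if she can afford that bidder's payment. The payments therefore determine which incentive constraints they must satisfy. This circularity is the main obstacle to extending the classical characterizations of truthfulness to private budgets.

Without budgets, Myerson (1981) showed that monotonicity characterizes implementability in single-item auctions, and derived the payments from the allocation. Rochet (1987) treated general type spaces, where the condition is the absence of negative cycles in an associated graph. Heydenreich et al. (2009) proved that revenue equivalence amounts to antisymmetry of the distances in that graph. Chung and Olszewski (2007) related revenue equivalence to connectedness properties of the valuation space, and Kos and Messner (2013) described the extremal payments.

Mu'alem (2014) developed the graph approach for private budgets and finitely many outcomes. For unrestricted budget reports, she showed that the absence of negative cycles in a graph $G$ is necessary for implementability, and that their absence in a second graph $\widehat G$ is sufficient. Her examples show that neither condition is exact. She also characterized revenue equivalence for *generically implementable* functions. When the budget space is an interval, this assumption forces all outcomes to have the same budget threshold (see Section 5).

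The closest algorithmic work is by Kempe, Mu'alem and Salek (2009). They compute, in polynomial time, maximal and minimal envy-free prices for a given allocation to finitely many budgeted bidders. We borrow their idea of adjusting prices in a graph that depends on the prices, and we do not claim efficient testing of an explicitly listed finite type space as new. We also use the Bellman–Ford argument for expansive maps from program analysis (Gawlitza et al. 2009).

Implementability without quasilinearity is studied by Kazumura et al. (2020) and by Tian and Hu (2024). Artstein-Avidan et al. (2022) study infinite costs, for which cyclic monotonicity is insufficient; there the missing constraints are fixed in advance. Chawla et al. (2011) relate the allocation and payment curves of a single-parameter bidder at different budgets. Zhuang et al. (2026) derive a payment identity for return-on-investment constraints from the envelope theorem.

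This paper makes three contributions.

First, we close the gap between $G$ and $\widehat G$. For finitely many outcomes, an intermediate graph $G^*$ characterizes implementability on all valuation and budget spaces (Theorem 2). For infinitely many outcomes, we determine exactly the budget spaces on which shortest finite walks still decide implementability (Theorem 3).

Second, we remove genericity from the revenue equivalence theorem, for finite and infinite outcome sets (Theorem 4).

Third, we prove a payment identity in which the valuation is fixed and only the budget varies (Theorem 1). It yields an exact description of the budget spaces that guarantee revenue equivalence by themselves (Theorem 5).

### 1.1 Organization of this paper

Section 2 presents the model and the payment identity. Section 3 characterizes implementability, and Section 4 treats revenue equivalence. Section 5 gives examples, including a correction to the earlier characterization for the case where over-reporting is impossible. The remaining proofs are in the Appendix.

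## 2 Warm-up: Budget Spaces without Gaps

### 2.1 The Model

We use the model of Mu'alem (2014), except that the outcome set $\mathcal A$ may be infinite. A player has a *type* $(v,B)\in\mathcal V\times\mathcal B$, where $\mathcal V\subseteq\mathbb R_+^{\mathcal A}$ and $\mathcal B\subseteq[0,\infty]$ are arbitrary nonempty sets. Her utility for outcome $a$ at payment $x$ is $v(a)-x$ if $x\le B$, and $-\infty$ otherwise. She may report any type.

**Definition 1.** A payment function $p:\mathcal V\times\mathcal B\to\mathbb R$ *implements* a social choice function $f:\mathcal V\times\mathcal B\to\mathcal A$ if the following hold for all types.

- **(IC)** $v(f(v,B))-p(v,B)\ge v(f(v',B'))-p(v',B')$ whenever $p(v',B')\le B$.
- **(IR)** $p(v,B)\le v(f(v,B))$.
- **(BF)** $p(v,B)\le B$.
- **(NPT)** $p(v,B)\ge0$.

We call $f$ *implementable* if such a $p$ exists.

### 2.2 Presentation Assumptions

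With several players, the dominant-strategy constraints separate over players and over fixed reports of the other players. We therefore state all results for one player. Outcomes outside the range of $f$ play no role, so we take $f$ to be onto.

### 2.3 The Characterization

A *gap* of $\mathcal B$ is a bounded open interval $(g,g')$, with $0\le g<g'\le\sup\mathcal B$, that contains no budget. Let $\gamma(\mathcal B)\in[0,\infty]$ be the supremum of the lengths of the gaps, or $0$ if there are none. Thus $[0,1]$ and $\mathbb Q_+$ have no gaps, whereas $\gamma([1,2])=1$.

Define
$$
\bar p(v,B)=\inf\{\,b+v(f(v,B))-v(f(v,b))\mid b\in\mathcal B,\ b\le B\,\}. \tag{1}
$$

**Theorem 1 (Payment Identity).** *If $p$ implements $f$, then $p\le\bar p\le p+\gamma(\mathcal B)$. In particular, if $\mathcal B$ has no gaps, then $f$ is implementable if and only if $\bar p$ implements it, and no other payment function does.*

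*Proof.* Fix $(v,B)$ and put $U(b)=v(f(v,b))-p(v,b)$. For every budget $b\le B$,
$$
b+v(f(v,B))-v(f(v,b))=p(v,B)+[U(B)-U(b)]+[b-p(v,b)]. \tag{2}
$$
The second bracket is nonnegative by BF. The first is nonnegative by IC, since $p(v,b)\le b\le B$. Hence $p\le\bar p$.

For the other inequality, assume $\gamma=\gamma(\mathcal B)<\infty$ and let $\varepsilon>0$. The set
$$S=\{b\in\mathcal B\mid b\le B,\ U(b)\ge U(B)\}$$
contains $B$, and $x=\inf_{b\in S}p(v,b)$ is finite by NPT. Choose $b_1\in S$ with $y:=p(v,b_1)<x+\varepsilon$.

There is a budget $b_2$ with $y\le b_2\le\min\{b_1,y+\gamma+\varepsilon\}$. Indeed, if $b_1\le y+\gamma+\varepsilon$, take $b_2=b_1$. Otherwise the interval $(y,y+\gamma+\varepsilon)$ lies below $b_1$ and is too long to be a gap.

Type $(v,b_2)$ can afford the report $(v,b_1)$, so $U(b_2)\ge U(b_1)\ge U(B)$. Thus $b_2\in S$ and $p(v,b_2)\ge x$. At $b=b_2$, the first bracket in (2) is at most $0$ and the second is at most $\gamma+2\varepsilon$. Let $\varepsilon\to0$. ∎

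## 3 Characterizing Implementability with Arbitrary Budget Reports

For an outcome $a$, let
$$
\beta(a)=\inf\{B\mid f(v,B)=a\},\qquad \theta(a)=\inf\{\min\{B,v(a)\}\mid f(v,B)=a\},
$$
where both infima range over types. Note that $0\le\theta(a)<\infty$. For $x\in[-\infty,\infty]$, let
$$
\begin{aligned}
\delta(a,a';x)&=\inf\{v(a)-v(a')\mid f(v,B)=a,\ B\ge x\},\\
l(a,a';x)&=\min\{\delta(a,a';x),\theta(a)\},
\end{aligned}
$$
with $\inf\emptyset=\infty$. Thus $\delta(a,a';x)$ takes into account exactly those types that receive $a$ and could afford $a'$ at price $x$. Both quantities are nondecreasing in $x$.

In this notation, Mu'alem's graphs $G$ and $\widehat G$ have arc lengths $l(a,a';\beta(a'))$ and $l(a,a';0)$, respectively.

**Graph Theoretic Definitions.** For $x\in[-\infty,\infty)$ put
$$F_{aa'}(x)=x+l(a,a';x)\in[-\infty,\infty).$$
If $a'$ costs at most $x$, then $a$ can cost at most $F_{aa'}(x)$.

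A *walk* is a sequence $W=(a_0,\dots,a_k)$ of outcomes, with repetitions allowed. We write $F_W=F_{a_0a_1}\circ\dots\circ F_{a_{k-1}a_k}$, which is the identity if $k=0$.

Given a vector of bounds $\varphi:\mathcal A\to[-\infty,\infty)$, set $\varphi^0=\varphi$ and
$$
\varphi^{\alpha+1}(a)=\min\Big\{\varphi^\alpha(a),\ \inf_{a'}F_{aa'}(\varphi^\alpha(a'))\Big\}. \tag{3}
$$
At limit ordinals take pointwise infima. Let $\varphi^*$ be the pointwise infimum over all countable ordinals. For finite $\mathcal A$, finitely many rounds will suffice to decide implementability.

We say that a vector $q\in\mathbb R^{\mathcal A}$ implements $f$ if the payment function $q\circ f$ does. Every implementing payment function has this form (Lemma 1).

### 3.1 A Necessary and Sufficient Condition for Finitely Many Outcomes

**Definition 2 (The Graph $G^*$).** Let $|\mathcal A|=m<\infty$, and let $\pi=\theta^{m-1}$ be the result of $m-1$ rounds of (3) started at $\theta$. The graph $G^*$ is the complete directed graph on $\mathcal A$ with arc lengths
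$$l^*(a,a')=l(a,a';\pi(a')).$$

**Theorem 2.** *Let $\mathcal A$ be finite, and let $\mathcal V$ and $\mathcal B$ be arbitrary. Then $f$ is implementable if and only if $G^*$ has no negative cycle. In that case $\pi$ is the pointwise greatest vector that implements $f$.*

Since $\pi\le\beta$, each arc length of $G^*$ lies between the corresponding lengths in $\widehat G$ and $G$. For unrestricted reports, Theorem 2 therefore implies Theorems 1 and 3 and Proposition 2 of Mu'alem (2014). Given $\theta$, the test takes $O(m^3)$ arithmetic operations and evaluations of $l$, even if there are infinitely many budgets.

### 3.2 Infinitely Many Outcomes

Transfinite iteration, as in Cousot and Cousot (1979), gives a condition that is always exact.

**Proposition 1.** *For arbitrary $\mathcal A,\mathcal V,\mathcal B$, the function $f$ is implementable if and only if $\theta^\alpha\ge0$ for every countable ordinal $\alpha$. In that case $\theta^*$ is the greatest vector that implements $f$.*

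Rochet's theorem uses only finite cycles, whatever the outcome set. One might therefore hope to stop at $\theta^\omega=\inf_{k\in\mathbb N}\theta^k$, the analogue of shortest finite walks. The next theorem says exactly when this is possible.

Call $\mathcal B$ *wild* if it has a gap $(g,g')$ and two budgets with $g'\le B_0<B_1$. Otherwise call it *tame*. Singletons, intervals starting at zero, and $[0,1]\cup\{\infty\}$ are tame. The spaces $\{1,2\}$, $[1,2]$ and $\mathbb N$ are wild.

Let $\mathbb S$ be the set of finite sequences from $\mathbb N=\{0,1,\dots\}$, and give $2^{\mathbb S}$ the product topology.

**Theorem 3 (Dichotomy).**

1. *If $\mathcal B$ is tame, then for all $\mathcal A$ and $\mathcal V$, the function $f$ is implementable if and only if $\theta^\omega$ implements it.*
2. *If $\mathcal B$ is wild, there are countable $\mathcal A,\mathcal V$ and functions $f_X$, indexed by $X\subseteq\mathbb S$, with the following properties.*
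   - *For each $v$, the map $f_X(v,\cdot)$ depends on at most one coordinate of $X$.*
   - *The set $\{X\mid f_X\text{ is implementable}\}$ is complete analytic, and hence not Borel.*
   - *For each countable ordinal $\alpha$, some non-implementable $f_X$ has $\theta^\alpha\ge0$, and some implementable $f_X$ is not implemented by $\theta^\alpha$.*

So for wild budget spaces, Proposition 1 cannot be truncated at any countable stage. Moreover, no condition that tests each finite set of types separately can characterize implementability, since such a condition defines a closed set of indices $X$. This applies already to $\mathcal B=\{1,2\}$.

## 4 Revenue Equivalence without Genericity

We keep the definition of Mu'alem (2014).

**Definition 3.** An implementable $f$ satisfies *revenue equivalence* if, whenever $\beta(a)=\beta(a')$, the difference $q(a)-q(a')$ is the same for all vectors $q$ that implement $f$.

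### 4.1 Characterization

Let $f$ be implementable, and let $\pi=\theta^*$ be its greatest implementing vector. For finite $\mathcal A$ this agrees with Definition 2.

We need distances that depend on the price at the endpoint. For $a'\in\mathcal A$ and $x\in\mathbb R$, let $\varphi_{a',x}$ equal $x$ at $a'$, and $F_{aa'}(x)$ at each $a\ne a'$. Put
$$\Delta_x(a,a')=\varphi_{a',x}^*(a)-x\in[-\infty,\infty).$$
For finite $\mathcal A$, Lemma 3 shows that this is a shortest-walk distance:
$$\Delta_x(a,a')=\inf\{F_W(x)-x\mid W\text{ is a walk from }a\text{ to }a'\}.$$

**Theorem 4.** *Let $f$ be implementable, with $\mathcal A,\mathcal V,\mathcal B$ arbitrary.*

1. *For all outcomes $a,a'$,*
$$
\sup_{q\text{ implements }f}\big(q(a)-q(a')\big)=\sup_{x\le\pi(a')}\min\{\pi(a)-x,\ \Delta_x(a,a')\}. \tag{4}
$$
2. *Revenue equivalence holds if and only if $\Delta_x(a,a')\le\pi(a)-\pi(a')$ for all $a,a'$ with $\beta(a)=\beta(a')$ and all real $x<\pi(a')$.*
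3. *Suppose that $\mathcal A$ is finite and that no price $\pi(a)$ is the limit of a strictly increasing sequence of budgets (for example, $\mathcal B$ is finite). Let $\rho$ denote distance in $G^*$. Then revenue equivalence holds if and only if $\rho(a,a')=-\rho(a',a)$ whenever $\beta(a)=\beta(a')$.*

Examples 2 and 3 show that in part 3 we can neither replace $G^*$ by $G$ nor drop the assumption on the budgets.

### 4.2 Budget Spaces That Guarantee Revenue Equivalence

Classical sufficient conditions for revenue equivalence concern the valuation space. With private budgets, the budget space alone can be enough.

**Theorem 5.** *Fix $\mathcal B$. The supremum of $|p(v,B)-p'(v,B)|$, over all $\mathcal A,\mathcal V,f$, all types, and all $p,p'$ implementing $f$, equals $\gamma(\mathcal B)$. Moreover, the following are equivalent.*

1. *$\mathcal B$ has no gaps.*
2. *Every implementable function with budget space $\mathcal B$ has a unique payment function.*
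3. *Every implementable function with budget space $\mathcal B$ satisfies revenue equivalence.*

With $n$ players, it follows that two mechanisms for the same social choice function have revenues within $\sum_{\ell=1}^n\gamma(\mathcal B_\ell)$ of each other at every profile.

## 5 Examples

**Example 1.** Theorem 2 decides both examples of Mu'alem (2014) that lie between her two conditions. In both, the high budget receives $a$ and the low budget receives $a'$. We list vectors in the order $(a,a')$.

For budgets $\{10,20\}$ and valuations $(20,10),(11,0)$, we get $\theta=(11,0)$ and $\pi=(10,0)$. Then $l^*(a,a')=10$ and $l^*(a',a)=-11$, so $f$ is not implementable.

For budgets $\{1,5\}$ and valuations $(20,10),(10,0)$, we get $\pi=(5,0)$. The two lengths are $5$ and $0$, so $f$ is implementable.

**Example 2.** Let $\mathcal B=\{10,20\}$. On outcomes $(a,a',d)$, take $v=(5,0,5)$ and $v'=(0,5,5)$. Both valuations receive $d$ at budget $10$. At budget $20$, they receive $a$ and $a'$, respectively.

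By IR, every type can afford every outcome. The implementing vectors are thus $(t,t,t)$ with $0\le t\le5$, and revenue equivalence holds. Both distances between $a$ and $a'$ are $0$ in $G^*$, but both are $5$ in $G$.

**Example 3.** Let $\mathcal B=[0,2]$. On outcomes $(o,a,a')$, take $v=(0,3,0)$ and $v'=(0,0,3)$. Each valuation receives its favorite outcome if $B\ge1$, and $o$ otherwise.

The vector $(0,1,1)$ implements $f$, and by Theorem 1 it is the only one. Here $G=G^*$ and $\beta(a)=\beta(a')=1$, yet $\rho(a,a')=\rho(a',a)=1$.

**Remark 1.** Generic implementability in the sense of Mu'alem (2014) requires, for each $a$ with $\beta(a)>0$, an implementing $q$ such that $q(a)<\theta(a)$ and
$$q(a)-q(d)\ne\delta(a,d;\beta(d))\quad\text{whenever }\beta(d)<\beta(a).$$
If $\mathcal B$ is an interval, this forces $\beta\equiv\inf\mathcal B$.

To see this, suppose $\beta(a)>\inf\mathcal B$, and choose a budget $b$ with $q(a)\le b<\beta(a)$. Let $f(v,B)=a$ and $d=f(v,b)$, so that $\beta(d)<\beta(a)$. Both types can afford both outcomes, so $q(a)-q(d)=v(a)-v(d)$. By IC and the definition of $\delta$, the value $\delta(a,d;\beta(d))$ lies between these two equal numbers, a contradiction.

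**Example 4.** Theorem 2 of Mu'alem (2014) states that, when over-reporting the budget is impossible, $f$ is implementable exactly when $G$ has no negative cycle. The necessity direction needs a correction, because in that setting an outcome may have different prices at different budgets (compare Che and Gale 2000).

Let $\mathcal B=\{10,20\}$, $v(o)=0$ and $v(a)\in\{2,3,4\}$. At budget $20$, always sell $a$ at price $2$. At budget $10$, sell $a$ at price $4$ if $v(a)=4$, and otherwise give $o$ for free. No permitted misreport is profitable. However, the cycle through $a$ and $o$ has length $2-3<0$ in $G$.

Rochet's argument applied to types gives the correct condition. For every sequence of types $(v_i,B_i)$ with $B_0\ge\dots\ge B_k$ and outcomes $a_i=f(v_i,B_i)$, require
$$\sum_{i<k}\big(v_i(a_i)-v_i(a_{i+1})\big)+\min\{B_k,v_k(a_k)\}\ge0.$$
All permitted reports are affordable, so necessity follows by summing IC and applying IR, BF and NPT. For sufficiency, charge each type the infimum of this expression over the sequences that start with it.

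## 6 Appendix: Proofs

### 6.1 Proof of Proposition 1

Each $l(a,a';\cdot)$ is nondecreasing. Hence each $F_W$ is nondecreasing and satisfies
$$
F_W(x-s)\le F_W(x)-s\qquad(s\ge0). \tag{5}
$$

Call $q\in\mathbb R^{\mathcal A}$ a *potential* if $q(a)\le F_{aa'}(q(a'))$ for all $a,a'$. The first lemma restates the taxation principle for budgets (Borgs et al. 2005).

**Lemma 1.** *The payment functions that implement $f$ are exactly the functions $q\circ f$, where $q$ is a potential with $0\le q\le\theta$.*

*Proof.* Suppose two types receive the same outcome at different payments. By BF, the type that pays more can afford the other report, contrary to IC. So an implementing payment function has the form $q\circ f$.

For such a function, IR, BF and NPT together say that $0\le q\le\theta$. IC says that $q(a)-q(a')\le\delta(a,a';q(a'))$ for all $a,a'$. The remaining requirement of a potential, $q(a)-q(a')\le\theta(a)$, follows from $0\le q\le\theta$. ∎

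**Lemma 2.** *The minimum of two potentials is a potential. If $q\le\theta$ is a potential, then $q+s$ implements $f$ for some constant $s\ge0$.*

*Proof.* Let $q=\min\{q_1,q_2\}$. Given $a,a'$, choose $i$ with $q(a')=q_i(a')$. Then $q(a)\le q_i(a)\le F_{aa'}(q(a'))$.

Now let $q\le\theta$ be a potential. If $q\ge0$, take $s=0$. Otherwise take $s=-\inf q$. The inequalities $q(a)-q(a')\le\theta(a)$ show that $s$ is finite and that $0\le q+s\le\theta$. Also
$$q(a)-q(a')\le l(a,a';q(a'))\le l(a,a';q(a')+s),$$
so $q+s$ is a potential. Apply Lemma 1. ∎

**Lemma 3.** *Let $\varphi:\mathcal A\to[-\infty,\infty)$.*

1. *Every potential $q\le\varphi$ satisfies $q\le\varphi^*$. Either $\varphi^*\equiv-\infty$, or $\varphi^*$ is a potential.*
2. *Let $\mathcal A$ be finite, and call $F_W(\varphi(e))$ the value of a walk $W$ ending at $e$. Then $\varphi^k(a)$ is the least value of a walk from $a$ with at most $k$ arcs, and $\varphi^*=\varphi^\omega$.*

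*Proof.* For part 1, monotonicity of $F_{aa'}$ and transfinite induction give $q\le\varphi^\alpha$ for all $\alpha$.

For each $a'$, the infimum defining $\varphi^*(a')$ is approached along a sequence of countable ordinals. Their supremum $\alpha$ is countable, and $\varphi^\alpha(a')=\varphi^*(a')$. Therefore, for every $a$,
$$\varphi^*(a)\le\varphi^{\alpha+1}(a)\le F_{aa'}(\varphi^*(a')).$$
If one coordinate of $\varphi^*$ is $-\infty$, this shows that all are. Otherwise it shows that $\varphi^*$ is a potential.

For part 2, the formula for $\varphi^k$ follows by induction, since nondecreasing maps commute with finite minima. If $\varphi^\omega(a')=-\infty$ for some $a'$, then $\varphi^{k+1}(a)\le\varphi^k(a')+\theta(a)$ gives $\varphi^\omega\equiv-\infty$, and so $\varphi^*=\varphi^\omega$.

Otherwise the values of walks are bounded below. Write a walk with a repeated node as $PCQ$, where $C$ is a closed walk with at least one arc, and let $y$ be the value of $Q$. If $F_C(y)=y-s$ with $s>0$, then by (5) the walk $C^jQ$ has value at most $y-js$ for every $j$, which is impossible. So $F_C(y)\ge y$, and deleting $C$ does not increase the value. Hence (3) is stationary from round $|\mathcal A|-1$ on. ∎

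We can now prove Proposition 1. If $q$ implements $f$, then $0\le q\le\theta^*$ by Lemmas 1 and 3. Conversely, if $\theta^*\ge0$, then $\theta^*$ is a potential between $0$ and $\theta$, so it implements $f$. ∎

### 6.2 Proof of Theorem 2

Suppose that $q$ implements $f$. Then $q\le\pi$ by Lemma 3, and so
$$
q(a)-q(a')\le l(a,a';q(a'))\le l^*(a,a'). \tag{6}
$$
Summing (6) around a cycle shows that its length is nonnegative.

Conversely, suppose that $G^*$ has no negative cycle. No arc has length $+\infty$. Hence no arc has length $-\infty$, since it would lie on a negative cycle.

Consider a walk $(a_0,\dots,a_k)$ with $k\le m$. Put $x_k=\theta(a_k)$ and $x_i=F_{a_ia_{i+1}}(x_{i+1})$ for $i<k$. For $i\ge1$, the suffix starting at $a_i$ has at most $m-1$ arcs, so $x_i\ge\pi(a_i)$ by Lemma 3. By backward induction, all $x_i$ are finite and
$$
x_i-x_{i+1}=l(a_i,a_{i+1};x_{i+1})\ge l^*(a_i,a_{i+1})\qquad(0\le i<k). \tag{7}
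$$
In particular, $\pi$ is finite.

If $k=m$, then $a_i=a_j$ for some $i<j$. Summing (7) over this closed walk gives $x_i\ge x_j$. Deleting the closed walk therefore leaves a walk from $a_0$ with fewer than $m$ arcs and value at most $x_0$.

Thus $\theta^m=\theta^{m-1}=\pi$, so $\pi$ is a potential. Since $\pi\le\theta$, Lemma 2 shows that $f$ is implementable. Finally $\pi=\theta^*$, which is the greatest implementing vector by Proposition 1. ∎

### 6.3 Proof of Theorem 3

**Tame budget spaces.** Let $f$ be implementable, so that $0\le\theta^*\le\theta^\omega\le\theta$. By Lemma 1, it suffices to show that
$$
\theta^\omega(a)\le F_{aa'}(\theta^\omega(a'))\quad\text{for all }a,a'. \tag{8}
$$
Let $\mathcal B^-$ be the set of non-maximal budgets.

*Case 1: $a=f(v,B)$ for some $v$ and some $B\in\mathcal B^-$.* The set $\mathcal B^-$ has no gaps. Indeed, a gap $(g,g')$ of $\mathcal B^-$ would lie below some $B_0\in\mathcal B^-$, making $\mathcal B$ wild. Apply Theorem 1 to the restrictions of $f$ and $\theta^*\circ f$ to $\mathcal V\times\mathcal B^-$. This gives $\theta^*(a)=\bar p(v,B)$.

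For a budget $b\le B$ and $d=f(v,b)$, we have $\theta(d)\le b\le B$. Hence
$$\theta^1(a)\le\theta(d)+\delta(a,d;\theta(d))\le b+v(a)-v(d).$$
Taking the infimum over $b$ yields $\theta^1(a)\le\theta^*(a)$. Consequently,
$$\theta^\omega(a)=\theta^*(a)\le F_{aa'}(\theta^*(a'))\le F_{aa'}(\theta^\omega(a')).$$

*Case 2: $a$ is chosen only at the maximal budget $\bar B$.* Then $l(a,a';x)$ is constant for $x\le\bar B$, and $\theta^k(a')\le\bar B$ for every $k$. Letting $k\to\infty$ in $\theta^{k+1}(a)\le F_{aa'}(\theta^k(a'))$ gives (8).

**Wild budget spaces.** Fix a gap $(g,g')$ and budgets $g'\le B_0<B_1$. Choose $h$ and $\eta>0$ with
$$g<h<h+\eta<g',\qquad B_0+\eta\le B_1.$$
Every budget is *low* ($B\le g$), *middle* ($g'\le B\le B_0$), or *high* ($B>B_0$). Put $\zeta_k=B_0+\eta/k$. For a high budget $B$, let $k(B)$ be the least $k\ge1$ with $\zeta_k\le B$.

The outcomes are $o$, two outcomes $c_\sigma,d_\sigma$ for each $\sigma\in\mathbb S$, and an outcome $z_k$ for each value $k$ taken by $k(B)$. Write $\sigma n$ for the sequence $\sigma$ followed by $n\in\mathbb N$.

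The table lists the valuations and defines $f_X$ at middle and high budgets. Unlisted values are zero. Every type with a low budget receives $o$.

| Valuation | Nonzero values | Outcome when $B$ is not low |
|---|---|---|
| $v_\sigma$ | $c_\sigma\mapsto B_0+\eta$; $\ d_\sigma\mapsto h+\eta$ | $d_\sigma$ if $B<B_1$; $\ c_\sigma$ if $B\ge B_1$ |
| $w_{\sigma,n}$ | $d_\sigma\mapsto h+\eta+\frac{\eta}{n+1}$; $\ c_{\sigma n}\mapsto B_0+\eta$; each $z_k\mapsto\zeta_k+2\eta$ | $d_\sigma$ if middle; $\ z_{k(B)}$ if high |
| $r$ | $c_\emptyset\mapsto B_0+\eta$; each $z_k\mapsto\zeta_k+2\eta$ | $o$ if middle; $\ z_{k(B)}$ if high |
| $u_\sigma$ | $d_\sigma\mapsto h$ | $o$ if $\sigma\in X$; $\ d_\sigma$ if $\sigma\notin X$ |

Each $f_X$ is onto, and only the last row depends on $X$.

Call $H\subseteq\mathbb S$ *cofinitely branching* if $\emptyset\in H$ and, for each $\sigma\in H$, all but finitely many of the sequences $\sigma n$ lie in $H$. This is the branching property of Hechler trees in set theory.

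**Claim 1.** *If $f_X$ is implementable, then $X$ contains a cofinitely branching set.*

*Proof.* Let $q$ implement $f_X$, and put $H=\{\sigma\mid q(c_\sigma)>B_0\}$. Type $(r,B_0)$ has utility $0$, and would get at least $\eta$ from $c_\emptyset$ if it could afford it. So $\emptyset\in H$.

Let $\sigma\in H$. Type $(v_\sigma,B_0)$ receives $d_\sigma$, so type $(v_\sigma,B_1)$ can afford $d_\sigma$. IC for the latter type gives
$$q(d_\sigma)-h\ge q(c_\sigma)-B_0>0.$$
IR for $(u_\sigma,B_0)$ then forces $\sigma\in X$.

If $\sigma n\notin H$, then type $(w_{\sigma,n},B_0)$ can afford $c_{\sigma n}$ and would get at least $\eta$ from it. IC gives $q(d_\sigma)-h\le\eta/(n+1)$. This holds for only finitely many $n$. ∎

**Claim 2.** *If $X$ contains a cofinitely branching set $H$, then $f_X$ is implementable.*

*Proof.* Set $y_\sigma=0$ for $\sigma\notin H$. For $\sigma\in H$, choose $y_\sigma\in(0,\eta]$ such that $y_\sigma\le\eta/(n+1)$ for each of the finitely many $n$ with $\sigma n\notin H$. Define
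$$q(o)=0,\qquad q(d_\sigma)=h+y_\sigma,\qquad q(c_\sigma)=B_0+y_\sigma,\qquad q(z_k)=\zeta_k.$$
NPT and BF hold by the choice of $h$, $\eta$ and $k(B)$. A type with a low budget can afford only $o$.

For the other types we check IR and IC. An outcome of value zero gives nonpositive utility, so only deviations to the outcomes listed in the table matter.

- Valuation $v_\sigma$ gets $\eta-y_\sigma\ge0$ from each of $c_\sigma$ and $d_\sigma$.
- Valuation $u_\sigma$ gets $0$ from $o$ and $-y_\sigma\le0$ from $d_\sigma$. It receives $d_\sigma$ only if $\sigma\notin X$, and then $y_\sigma=0$.
- At a high budget, $r$ and $w_{\sigma,n}$ get $2\eta$, and no outcome gives them more.
- At a middle budget, no $z_k$ is affordable, and neither is any $c_\tau$ with $\tau\in H$. So $o$ is optimal for $r$. Valuation $w_{\sigma,n}$ gets $\eta+\eta/(n+1)-y_\sigma>0$ from $d_\sigma$. If $c_{\sigma n}$ is affordable, then $\sigma n\notin H$. In that case $c_{\sigma n}$ gives exactly $\eta$, while $d_\sigma$ gives at least $\eta$. ∎

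By the two claims, $\mathcal I=\{X\mid f_X\text{ is implementable}\}$ is the projection of a Borel set of pairs $(X,H)$. Hence it is analytic.

For completeness we use the following classical fact: among trees (subsets of $\mathbb S$ closed under taking initial segments), those with an infinite branch form a complete analytic set (Kechris 1995, Theorem 27.1). Given a tree $T$, form its upward closure
$$X(T)=\{\sigma\mid\text{some }\tau\in T\text{ of the same length has }\tau\le\sigma\text{ coordinatewise}\}.$$
Each coordinate of $X(T)$ depends on finitely many coordinates of $T$, so this map is continuous.

If $T$ has an infinite branch, then the sequences that dominate its initial segment of the same length form a cofinitely branching subset of $X(T)$. Conversely, a cofinitely branching subset of $X(T)$ contains all initial segments of some $\xi\in\mathbb N^{\mathbb N}$. The members of $T$ that are coordinatewise bounded by $\xi$ then form an infinite, finitely branching tree. By König's lemma, $T$ has an infinite branch. Thus $\mathcal I$ is complete analytic, and so it is not Borel.

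Finally, for $f_X$, the quantities $\theta(a)$ and $\delta(a,a';x)$ are infima over countably many valuations. Each term depends on at most one coordinate of $X$ and is monotone in $x$. These quantities are therefore Borel in $(X,x)$. Since $\mathcal A$ is countable, induction shows that $\theta^\alpha(a)$ is Borel in $X$ for each countable $\alpha$.

So $\{X\mid\theta^\alpha\ge0\}$ is a Borel superset of $\mathcal I$, and $\{X\mid\theta^\alpha\text{ implements }f_X\}$ is, by Lemma 1, a Borel subset of $\mathcal I$. Both inclusions are strict, because $\mathcal I$ is not Borel. ∎

### 6.4 Proof of Theorem 4

**Part 1.** Let $q$ implement $f$, and put $x=q(a')$. Then $x\le\pi(a')$ and $q(a)\le\pi(a)$. Also $q\le\varphi_{a',x}$, so Lemma 3 gives $q(a)\le x+\Delta_x(a,a')$. This proves "$\le$" in (4).

Conversely, fix $x\le\pi(a')$ with $\Delta_x(a,a')>-\infty$. By Lemmas 3 and 2, $q=\min\{\pi,\varphi^*_{a',x}\}$ is a potential with $q\le\theta$ and $q(a')\le x$. Hence
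$$q(a)-q(a')\ge\min\{\pi(a)-x,\Delta_x(a,a')\}.$$
By Lemma 2, some translate of $q$ implements $f$, and it has the same differences. This proves "$\ge$".

**Part 2.** The vector $\pi$ implements $f$. So revenue equivalence holds exactly when (4) is at most $\pi(a)-\pi(a')$ for every ordered pair with $\beta(a)=\beta(a')$.

The term $x=\pi(a')$ in (4) always obeys this bound. For $x<\pi(a')$ we have $\pi(a)-x>\pi(a)-\pi(a')$. That term therefore obeys the bound exactly when $\Delta_x(a,a')$ does.

**Part 3.** Summing (6) along shortest paths gives
$$
-\rho(a',a)\le q(a)-q(a')\le\rho(a,a') \tag{9}
$$
for every implementing $q$, including $\pi$. So antisymmetry implies revenue equivalence.

Conversely, suppose that $\beta(a)=\beta(a')$ and $\rho(a,a')+\rho(a',a)>0$. After exchanging $a$ and $a'$ if necessary, $\rho(a,a')>\pi(a)-\pi(a')$. By assumption there is $\varepsilon>0$ such that no interval $[\pi(e)-\varepsilon,\pi(e))$, $e\in\mathcal A$, contains a budget. Define
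$$q(e)=\min\{\pi(e),\ \pi(a')-\varepsilon+\rho(e,a')\}.$$
Both vectors in this minimum satisfy the difference constraints of $G^*$. Hence $q(e)-q(e')\le l^*(e,e')$ for all $e,e'$.

By (9) applied to $\pi$, we have $\pi-\varepsilon\le q\le\pi$. The choice of $\varepsilon$ then gives $l(e,e';q(e'))=l^*(e,e')$. Thus $q$ is a potential with $q\le\theta$, and some translate of it implements $f$.

Now $q(a')=\pi(a')-\varepsilon$, while $q(a)>\pi(a)-\varepsilon$. So $q(a)-q(a')>\pi(a)-\pi(a')$, and revenue equivalence fails. ∎

### 6.5 Proof of Theorem 5

By Theorem 1, any two implementing payment functions satisfy $p'\le\bar p\le p+\gamma(\mathcal B)$. This gives the upper bound, and shows that statement 1 implies statement 2. Clearly statement 2 implies statement 3.

Now let $(g,g')$ be a gap. Take two valuations $v,v'$ with $v(a)=v'(a')=g'$ and all other values zero. For $B\ge g'$, let $f(v,B)=a$ and $f(v',B)=a'$. Budgets $B\le g$, if there are any, receive a third outcome $o$ for free.

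Every choice of $q(a),q(a')\in(g,g']$ implements $f$. Since $\beta(a)=\beta(a')$, revenue equivalence fails, so statement 3 implies statement 1. The payments for $a$ can differ by an amount arbitrarily close to $g'-g$. Taking the supremum over all gaps gives the lower bound. ∎

## References

Artstein-Avidan, S., Sadovsky, S., Wyczesany, K. (2022). A Rockafellar-type theorem for non-traditional costs. *Advances in Mathematics* 395. arXiv:2011.13263.

Borgs, C., Chayes, J., Immorlica, N., Mahdian, M., Saberi, A. (2005). Multi-unit auctions with budget-constrained bidders. *ACM EC*.

Chawla, S., Malec, D., Malekian, A. (2011). Bayesian mechanism design for budget-constrained agents. *ACM EC*. arXiv:1103.6280.

Che, Y.-K., Gale, I. (2000). The optimal mechanism for selling to a budget-constrained buyer. *Journal of Economic Theory* 92.

Chung, K.-S., Olszewski, W. (2007). A non-differentiable approach to revenue equivalence. *Theoretical Economics* 2.

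Cousot, P., Cousot, R. (1979). Constructive versions of Tarski's fixed point theorems. *Pacific Journal of Mathematics* 82.

Gawlitza, T., Leroux, J., Reineke, J., Seidl, H., Sutre, G., Wilhelm, R. (2009). Polynomial precise interval analysis revisited. In *Efficient Algorithms*, LNCS 5760.

Heydenreich, B., Müller, R., Uetz, M., Vohra, R. (2009). Characterization of revenue equivalence. *Econometrica* 77.

Kazumura, T., Mishra, D., Serizawa, S. (2020). Mechanism design without quasilinearity. *Theoretical Economics* 15, 511–544.

Kechris, A. (1995). *Classical Descriptive Set Theory*. Springer.

Kempe, D., Mu'alem, A., Salek, M. (2009). Envy-free allocations for budgeted bidders. *WINE*.

Kos, N., Messner, M. (2013). Extremal incentive compatible transfers. *Journal of Economic Theory* 148.

Mu'alem, A. (2014). Monotonicity, revenue equivalence and budgets. arXiv:1404.7784.

Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6.

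Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16.

Tian, J., Hu, J. (2024). (Strong) implementability with transfer. Working paper.

Zhuang, Z., Yu, Q., Wang, Y., Wang, K., Wang, Z. (2026). Auction design with ROI-constrained bidders: truthfulness and revenue maximization. arXiv:2609.16522.
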